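\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\MAD}{\mathrm{MAD}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\ARE}{\mathrm{ARE}}
\newcommand{\wARE}{\underline{\mathrm{ARE}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\wAV}{\mathbf{w}^{\mathrm{AV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title[Lower bounds for robust wavelet regression estimators]{Lower bounds for the variance and the relative efficiency of robust log-regression wavelet estimators of the memory parameter}
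\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how efficient the log-regression wavelet estimators of the memory parameter $d$ of a Gaussian time series can be. Kouamo, L\'evy-Leduc and Moulines proved a Central Limit Theorem for three of them, which apply the empirical variance, the median or the Rousseeuw--Croux estimator at $\ell+1$ consecutive scales. They left open the problem of bounding from below the relative efficiency of the two robust ones. We work with their limiting variances and with their class of wavelets, which are compactly supported but need not be orthogonal. Let $\eff$ be the efficiency of the scale estimator for independent Gaussian data (respectively $1$, about $0.37$ and about $0.82$). We prove that, for every $d$, every wavelet and all regression weights, the limiting variance is at least $\{8\,\eff\,(1-2^{-\ell})\log^22\}^{-1}$. This is best possible as $\ell\to\infty$, and also at $\ell=1$ for the empirical variance. With the usual Abry--Veitch weights, the infimum over wavelets of the relative efficiency of either robust estimator is $\eff-\Theta(\ell^22^{-\ell})$, and no choice of weights raises this infimum to $\eff$. When each estimator is given its own optimal weights, the infimum remains positive but is exponentially small in $\ell$.
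\end{abstract}

\maketitle

\section{Introduction}

The memory parameter of a time series is commonly estimated by regressing the logarithm of the variance of its wavelet coefficients on the scale index \cite{AV}. Since real data often contain outliers, it is natural to replace the empirical variance at each scale by a robust estimator. One then wants to know how much accuracy is lost on clean data, and how much can be recovered by a good choice of the wavelet and of the regression weights.

We consider a real Gaussian process $X=\{X_k\}_{k\in\Z}$ whose differences of any order larger than $d-1/2$ are stationary, with generalized spectral density
\[
f(\lambda)=|1-\rme^{-\rmi\lambda}|^{-2d}f^\ast(\lambda),\qquad \lambda\in(-\pi,\pi).
\]
Here $d\in\R$, and the unknown function $f^\ast\ge0$ is even, positive at $0$, and satisfies $|f^\ast(\lambda)-f^\ast(0)|\le C|\lambda|^\beta$ for some $\beta\in(0,2]$. In this model, Kouamo, L\'evy-Leduc and Moulines \cite{KLM} obtained the limiting variances of the regression estimators based on the empirical variance ($\CL$), on the median absolute deviation ($\MAD$) and on the estimator of Rousseeuw and Croux \cite{RC} ($\CR$). They showed that, at a single scale, the efficiency of a robust estimator is at least its value for independent data. For the estimators of $d$ they found a theoretical lower bound difficult to obtain, and gave simulated values instead \cite[Remarks 1 and 2]{KLM}.

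Comparisons of this kind go back to Gastwirth and Rubin \cite{GR}, who showed that non-negative correlations increase the efficiency of robust location estimators for Gaussian data. Positivity is lost in a regression, because the weights sum to zero. Coeurjolly \cite{Co} compared numerically the variances of related estimators built on sample quantiles. Lakmini and Vidakovic \cite{LV} give an efficiency bound for the estimate at one scale, assuming independent coefficients. For the classical estimator, the optimal weights were identified in \cite{MRT07} and studied numerically in \cite{FMRT}. The closest result to our variance bound is due to Moulines, Roueff and Taqqu \cite[Section 4.2]{MRT08}. They proved that the limiting variance of the wavelet Whittle estimator with infinitely many scales is at least
\[
v_0=(8\log^22)^{-1}\approx0.2602,
\]
with equality for orthonormal wavelets at $d=0$. That variance is the one of a particular regression, with the Abry--Veitch weights and $\ell=\infty$, for which all the correlations enter with a positive sign. The argument does not cover other weights, which can exploit the correlations to reduce the variance.

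We give three results, valid for every $d$. In each of them the wavelet ranges over the class used in \cite{KLM}, and $\eff$ is the efficiency of the scale estimator for independent Gaussian data. First, no wavelet and no weights on $\ell+1$ scales give a limiting variance below $v_0/\{\eff\,(1-2^{-\ell})\}$, and this is sharp as $\ell\to\infty$. Second, we answer the question raised in \cite{KLM}: with the Abry--Veitch weights, the worst relative efficiency of a robust estimator is smaller than $\eff$ by an amount of exact order $\ell^22^{-\ell}$. Third, this conclusion depends on the weights. Every weight vector has a positive worst efficiency, but with optimal weights the worst efficiency decays exponentially in $\ell$. The lower bounds apply in particular to Daubechies wavelets with enough vanishing moments. The examples showing that the bounds are sharp use smooth wavelets with long supports, on which no orthogonality is imposed.

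The proofs write the variance as a squared Hilbert--Schmidt norm of a combination of dilates of one operator. Passing to the next scale doubles the eigenvalues of this operator and halves its rank, which limits the possible cancellation between scales.

Section~\ref{sec:def} describes the estimators and their limiting variances. The results are stated in Section~\ref{sec:results} and evaluated for a few scales in Section~\ref{sec:num}. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:lemmas} the lemmas that they use.

\section{Definition of the estimators and of their limiting variances}\label{sec:def}

\subsection{The wavelets}
Fix $d$, $\beta$ and an integer $M\ge\max(d,1)$. Let $\Psi$ be the set of real functions $\psi$ such that
\begin{enumerate}
\item[(W1)] $\psi$ has compact support and $\int\psi^2=1$;
\item[(W2)] $\hat\psi(\xi)=\int\psi(t)\rme^{-\rmi\xi t}\rmd t=O(|\xi|^{-\alpha})$ at infinity, for some $\alpha>\max\{1,(1+\beta)/2-d\}$;
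\item[(W3)] $\int t^m\psi(t)\rmd t=0$ for $0\le m<M$.
\end{enumerate}
These are the conditions that \cite{KLM} imposes on $\psi$. The coefficients are
\[
W_{j,k}=2^{-j/2}\int\sum_{l}X_l\,\phi(t-l)\,\psi(2^{-j}t-k)\rmd t,
\]
where $\phi$ is a compactly supported scaling function which reproduces polynomials of degree less than $M$, for instance a B-spline. The limiting variances do not depend on $\phi$.

Put $g(\xi)=c\,|\xi|^{-d}\hat\psi(\xi)$, with $c>0$ such that $(2\pi)^{-1}\int|g|^2=1$. The functions $g_{j,k}(\xi)=2^{j/2}\rme^{-\rmi2^jk\xi}g(2^j\xi)$ are unit vectors for the inner product $(2\pi)^{-1}\int g_1\overline{g_2}$. Their inner products are real, since $g(-\xi)=\overline{g(\xi)}$, and for $u\ge0$ they are given by
\begin{equation}\label{eq:rho}
\langle g_{j+u,k},g_{j,k'}\rangle=\rho_u(k'-2^uk),\qquad
\rho_u(k)=\frac{2^{u/2}}{2\pi}\int g(2^u\xi)\overline{g(\xi)}\,\rme^{\rmi k\xi}\rmd\xi .
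\end{equation}
These numbers are the limiting correlations of the wavelet coefficients at coarse scales. For even $p\ge2$, let
\[
s_p(u)=\sum_{k\in\Z}\rho_u(k)^p .
\]
We have $|g(\xi)|\le C(1+|\xi|)^{-d-\alpha}$ with $d+\alpha>1/2$. The $2\pi$-periodization of $g(2^u\xi)\overline{g(\xi)}$ is therefore bounded, and $s_2(u)<\infty$ by Parseval's identity. Note that $s_p(u)$ is non-negative and non-increasing in $p$, and that $s_p(0)\ge1$.

\subsection{The estimators}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, let $\varphi_2$ be the $\mathcal N(0,2)$ density, and put $q_1=\Phi^{-1}(3/4)$, $q_2=\sqrt2\,\Phi^{-1}(5/8)$. From the coefficients at scale $j$ that can be computed from $X_1,\dots,X_n$ we form three scale estimators. The first, $\hat\sigma_{\CL,j}$, is their root mean square. The second, $\hat\sigma_{\MAD,j}$, is the median of the $|W_{j,k}|$ divided by $q_1$. The third, $\hat\sigma_{\CR,j}$, is the first quartile of the $|W_{j,k}-W_{j,k'}|$ divided by $q_2$. Their influence functions are
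\[
\IF_\CL(x)=\frac{x^2-1}2,\quad
\IF_\MAD(x)=\frac{1/2-\one_{\{|x|\le q_1\}}}{2q_1\varphi(q_1)},\quad
\IF_\CR(x)=\frac{1/4-\Phi(x+q_2)+\Phi(x-q_2)}{q_2\varphi_2(q_2)} .
\]
For $\ast\in\{\CL,\MAD,\CR\}$ and $Z$ standard normal, set
\[
\eff_\ast=\frac1{2\,\E[\IF_\ast(Z)^2]},\qquad \nu_\ast=\frac1{\eff_\ast}-1,\qquad
\omega_{\ast,p}=\frac2{p!}\,\E[\IF_\ast(Z)H_p(Z)]^2,
\]
where $H_p$ is the Hermite polynomial of degree $p$. Thus $\eff_\CL=1$, $\eff_\MAD\approx0.37$ and $\eff_\CR\approx0.82$. By Lemma~\ref{lem:c2}, $\omega_{\ast,p}$ vanishes unless $p$ is even and at least $2$, and
\begin{equation}\label{eq:omega}
\omega_{\ast,2}=1,\qquad \sum_{p\ge4}\omega_{\ast,p}=\nu_\ast .
\end{equation}
From now on $p$ is always even.

Let $\ell\ge1$ and $b=(2\log2)^{-1}$, so that $v_0=b^2/2$. Let $\mathcal W_\ell$ be the set of real vectors $\bw=(w_0,\dots,w_\ell)$ with $\sum_jw_j=0$ and $\sum_jjw_j=b$. For $\bw\in\mathcal W_\ell$, the estimator of $d$ is
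\[
\hat d_\ast=\sum_{j=0}^\ell w_j\log\hat\sigma^2_{\ast,J_0+j}.
\]
The weights of Abry and Veitch, which are those used in the experiments of \cite{KLM}, are
\[
w^{\mathrm{AV}}_j=\frac{b}{\kappa_\ell}\,(j-\eta_\ell)2^{-j},\qquad
\eta_\ell=\frac{\sum_{j=0}^\ell j2^{-j}}{\sum_{j=0}^\ell2^{-j}},\qquad
\kappa_\ell=\sum_{j=0}^\ell(j-\eta_\ell)^22^{-j}.
\]
As $\ell$ goes from $1$ to $\infty$, $\eta_\ell$ increases from $1/3$ to $1$ and $\kappa_\ell$ increases from $1/3$ to $4$.

\subsection{The limiting variances}
Theorem 3 of \cite{KLM} states that if $\psi\in\Psi$, $J_0\to\infty$, $n2^{-J_0}\to\infty$ and $n2^{-(1+2\beta)J_0}\to0$, then $\sqrt{n2^{-J_0}}(\hat d_\ast-d)$ converges to a centered normal law with variance
\begin{equation}\label{eq:v}
v_\ast(\psi,\bw)=2\sum_{p\ge2}\omega_{\ast,p}\,Q_p(\bw),\qquad
Q_p(\bw)=\sum_{i,j=0}^\ell w_iw_j\,2^{i\wedge j}s_p(|i-j|).
\end{equation}
In \cite{KLM} this is written in terms of cross-spectral densities $\mathbf D^{(r)}_{\infty,u}$, $0\le r<2^u$, and of the constant $\mathrm K(d)=\int|\xi|^{-2d}|\hat\psi(\xi)|^2\rmd\xi$. The two forms agree, because unfolding the series that defines these densities gives
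\[
\frac{2^{du}}{\mathrm K(d)}\int_{-\pi}^\pi\mathbf D^{(r)}_{\infty,u}(\lambda;d)\,\rme^{\rmi\lambda\tau}\rmd\lambda=\rho_u(r-2^u\tau),\qquad\tau\in\Z.
\]
We shall also use the expression
\begin{equation}\label{eq:A}
Q_p(\bw)=A_0(\bw)s_p(0)+2\sum_{u=1}^\ell A_u(\bw)s_p(u),\qquad A_u(\bw)=\sum_{j=0}^{\ell-u}2^jw_jw_{j+u}.
\end{equation}
All our results are statements about \eqref{eq:v}.

\section{Lower bounds for the estimators of $d$}\label{sec:results}

\subsection{The smallest limiting variance}
Let $v^{\min}_{\ast,\ell}$ be the infimum of $v_\ast(\psi,\bw)$ over $\psi\in\Psi$ and $\bw\in\mathcal W_\ell$.

\begin{theorem}\label{th:var}
For every $d\in\R$, $\ell\ge1$ and $\ast\in\{\CL,\MAD,\CR\}$,
\begin{equation}\label{eq:var}
\frac{v_0}{\eff_\ast\,(1-2^{-\ell})}\le v^{\min}_{\ast,\ell}\le\frac{4}{\kappa_\ell}\,\frac{v_0}{\eff_\ast}.
\end{equation}
For the classical estimator we also have
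\begin{equation}\label{eq:varcl}
v^{\min}_{\CL,\ell}\le\frac{v_0}{1-2^{-\lceil\ell/2\rceil}}.
\end{equation}
In particular, $v^{\min}_{\ast,\ell}\to v_0/\eff_\ast$ as $\ell\to\infty$, and $v^{\min}_{\CL,1}=2v_0$.
\end{theorem}

The proofs of this section's results are deferred to Section~\ref{sec:proofs}.

\begin{remark}
The upper bound in \eqref{eq:var} is the variance that $\wAV$ would give with uncorrelated coefficients. With few scales, correlation can help a great deal: for $\ell=1$ it can divide the classical variance by $6$. The theorem shows that the gain disappears as $\ell$ grows. In \cite[Section 4.4]{MRT08}, $n2^{-J_0}$ is matched with the bandwidth of the local Whittle Fourier estimator, whose limiting variance is $1/4$ for $|d|<1/2$ \cite{Ro}. Since $v_0>1/4$, no wavelet and no weights close this gap. This comparison concerns variances only, and says nothing about the bias.
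\end{remark}

\subsection{The worst relative efficiency}
In this subsection $\ast$ is $\MAD$ or $\CR$. Define
\[
\ARE_\ast(\psi,\bw)=\frac{v_\CL(\psi,\bw)}{v_\ast(\psi,\bw)},\qquad
\wARE_\ast(\bw)=\inf_{\psi\in\Psi}\ARE_\ast(\psi,\bw).
\]
The first quantity is the one simulated in \cite[Remark 2]{KLM}. Below, $c$ and $C$ denote positive numerical constants, which do not depend on $d$, $\beta$, $M$ or $\ell$.

\begin{theorem}\label{th:av}
For every $d\in\R$ and $\ell\ge1$,
\begin{align}
c\,\ell^22^{-\ell}&\le\eff_\ast-\wARE_\ast(\wAV)\le C\,\ell^22^{-\ell},\label{eq:av}\\
c\,2^{-\ell}&\le\eff_\ast-\sup_{\bw\in\mathcal W_\ell}\wARE_\ast(\bw)\le C\,2^{-\ell}.\label{eq:best}
\end{align}
\end{theorem}

Thus, with the usual weights, the single-scale guarantees of about $37\%$ and $82\%$ carry over to the estimators of $d$ up to an exponentially small term, uniformly in the wavelet and in $d$. That term cannot be removed by any choice of weights.

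One may object that each estimator should be used with its best weights. The corresponding efficiency is
\[
\ARE^{\mathrm{opt}}_{\ast,\ell}(\psi)=\frac{\min_{\bw\in\mathcal W_\ell}v_\CL(\psi,\bw)}{\min_{\bw\in\mathcal W_\ell}v_\ast(\psi,\bw)},
\]
and its worst value behaves in the opposite way.

\begin{theorem}\label{th:opt}
For every $d\in\R$ and $\ell\ge1$,
\[
\rme^{-C\ell}\le\inf_{\bw\in\mathcal W_\ell}\wARE_\ast(\bw)\le\inf_{\psi\in\Psi}\ARE^{\mathrm{opt}}_{\ast,\ell}(\psi)\le C\rme^{-c\ell}.
\]
\end{theorem}

\begin{remark}
For the wavelets that give the last inequality, the optimal classical variance stays bounded in $\ell$, because large alternating weights undo the overlap between scales. This cancellation is specific to quadratic statistics, and the robust variance is exponentially large whatever the weights.
\end{remark}

Theorem~\ref{th:av} follows from the next proposition, which gives explicit bounds for a given $\bw\in\mathcal W_\ell$. Write $a_u=A_u(\bw)/A_0(\bw)$, let $a_u^+$ and $a_u^-$ be the positive and negative parts of $a_u$, and put
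\[
\mathbf a^-=(0,a_1^-,\dots,a_\ell^-),\qquad\epsilon_1=2\sum_{u=1}^\ell a_u^-.
\]
Let $\epsilon_2$ be either $\sum_{u=1}^\ell2^{u/2}a_u^-$, or any non-negative number such that
\begin{equation}\label{eq:eps2}
A_u(\mathbf a^-)\le\epsilon_2^2\,a_u^+\qquad\text{for }0\le u\le\ell .
\end{equation}

\begin{proposition}\label{pr:explicit}
Let $d\in\R$ and $\bw\in\mathcal W_\ell$.
\begin{enumerate}
\item[(a)] If $0<\theta\le1-\epsilon_1$ and $(1-\epsilon_1-\theta)(\epsilon_1+\theta/6)\ge\epsilon_2^2$, then $\wARE_\ast(\bw)\ge\theta/(\theta+\nu_\ast)$.
\item[(b)] If $a_u<0$, then $\wARE_\ast(\bw)\le\theta_u/(\theta_u+\nu_\ast)$, where $\theta_u=1-(2|a_u|+2^ua_u^2)/5$.
\end{enumerate}
\end{proposition}

\section{Numerical values}\label{sec:num}

Table~\ref{tab} evaluates Theorem~\ref{th:var} for the classical estimator. The experiments of \cite{KLM} use six scales. In that case a suitable wavelet gives a variance about $20\%$ below the value for uncorrelated coefficients, and no wavelet gains more than $28\%$.

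\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Number of scales $\ell+1$ & 2 & 4 & 6\\
\hline
Lower bound in \eqref{eq:var} & 2 & 1.14 & 1.03\\
Upper bound \eqref{eq:varcl} & 2 & 1.33 & 1.14\\
Uncorrelated coefficients & 12 & 2.47 & 1.43\\
\hline
\end{tabular}
\medskip
\caption{Bounds on $v^{\min}_{\CL,\ell}/v_0$.}\label{tab}
\end{table}

We now apply Proposition~\ref{pr:explicit} with $\ell=5$. The weights $w_j^{\mathrm{AV}}$ are proportional to $(21j-19)2^{-j}$, which gives
\[
(a_0,\dots,a_5)=\frac1{19719}\,(19719,\ 7559,\ 1815,\ -553,\ -1149,\ -817).
\]
Hence $0.2554<\epsilon_1<0.2555$. Moreover $A_0(\mathbf a^-)<0.116$, $A_1(\mathbf a^-)<0.135\,a_1$, $A_2(\mathbf a^-)<0.102\,a_2$, and $A_u(\mathbf a^-)=0$ for $u\ge3$. We may take $\epsilon_2^2=0.135$ and $\theta=0.3$ in (a), and $u=4$ in (b). We get
\[
\frac{0.3}{0.3+\nu_\ast}\le\wARE_\ast(\wAV)\le\frac{0.966}{0.966+\nu_\ast}<\eff_\ast .
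\]
As $\nu_\CR<0.22$ and $\nu_\MAD<1.73$, the efficiency with six scales is at least $0.57$ for $\CR$ and $0.14$ for $\MAD$, for every $d$ and every $\psi\in\Psi$. We do not claim that these two numbers are sharp.

For an orthonormal wavelet at $d=0$ we have $Q_p=A_0$ for all $p$, so that $\ARE_\ast=\eff_\ast$ exactly. The value $0.65$ found for $\CR$ at $d=0$ in \cite[Table 1]{KLM}, with $n=2^{12}$, is therefore well below the limit.

\section{Proofs}\label{sec:proofs}

We identify a vector $\bw$ with the polynomial $P(z)=\sum_jw_jz^j$, and write $|P|_1=\sum_j|w_j|$. Thus $\bw\in\mathcal W_\ell$ means that $P$ is real, $\deg P\le\ell$, $P(1)=0$ and $P'(1)=b$. The forms $Q_p$ and $A_u$ are defined by \eqref{eq:v} and \eqref{eq:A} for every real polynomial. We begin with two propositions. The first one underlies the lower bounds, and the second one the examples.

Fix $\psi\in\Psi$ and an even $p\ge2$. Let $\Pi_{j,k}$ be the orthogonal projection on the complex line spanned by the unit vector $g_{j,k}^{\otimes p/2}$. For a complex polynomial $P$ and a power of two $N\ge2^{\deg P}$, define the finite rank operator
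\[
S_N[P]=\sum_jw_j2^j\sum_{0\le k<2^{-j}N}\Pi_{j,k}.
\]
It is self-adjoint when $P$ is real. Limits in $N$ are taken along the powers of two, and $\|S\|_q$ is the $\ell^q$ norm of the singular values of $S$.

\begin{proposition}\label{pr:op}
The operators $S_N[P]$ have the following properties.
\begin{enumerate}
\item[(a)] $\tr S_N[P]=NP(1)$ and $\|S_N[P]\|_1\le N|P|_1$.
\item[(b)] $N^{-1}\tr(S_N[z^i]S_N[z^j])\to2^{i\wedge j}s_p(|i-j|)$. Hence $N^{-1}\|S_N[P]\|_2^2\to Q_p(P)$ for real $P$, and $Q_p^{1/2}$ is a seminorm.
\item[(c)] $S_{2N}[zP]=2\,US_N[P]U^\ast$ for an isometry $U$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) holds because $S_N[z^j]$ is non-negative and has trace $N$. By \eqref{eq:rho},
\[
\frac1N\tr(S_N[z^{j+u}]S_N[z^j])=\frac{2^{2j+u}}N\sum_{0\le k<2^{-j-u}N}\ \sum_{0\le k'<2^{-j}N}\rho_u(k'-2^uk)^p .
\]
The number of pairs for which $k'-2^uk$ equals a given integer is at most $2^{-j-u}N$, and is equivalent to this bound as $N\to\infty$. Dominated convergence gives (b). By \eqref{eq:rho} again, the map $g_{j,k}^{\otimes p/2}\mapsto g_{j+1,k}^{\otimes p/2}$ preserves inner products. It extends to an isometry $U$ of the closed span of these vectors, with $U\Pi_{j,k}U^\ast=\Pi_{j+1,k}$. This gives (c).
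\end{proof}

Call \emph{profile} an even function $h\ge0$ in $L^2(\R)$, with $\int h=2\pi$, which vanishes outside a bounded set whose translates by $2\pi\Z$ are disjoint up to null sets. For a profile $h$, put
\begin{gather*}
\gamma(k)=\frac1{2\pi}\int h(\xi)\rme^{\rmi k\xi}\rmd\xi,\qquad
t(u)=\frac{2^u}{2\pi}\int h(\xi)h(2^u\xi)\rmd\xi,\qquad
\nu_\ast(h)=\sum_{p\ge4}\omega_{\ast,p}\sum_{k\in\Z}\gamma(k)^p,\\
\bar Q(P)=A_0(P)t(0)+2\sum_{u\ge1}A_u(P)t(u)=\frac1{2\pi}\int\Big(\sum_jw_j2^jh(2^j\xi)\Big)^2\rmd\xi .
\end{gather*}
Since $\gamma(0)=1$, we have $\nu_\ast(h)\ge\nu_\ast$.

\begin{proposition}\label{pr:profile}
For every $d$, $\ell$ and every profile $h$, there is a sequence of infinitely differentiable wavelets in $\Psi$ along which, for all three estimators, the quadratic form $v_\ast(\psi,\cdot)$ on $\R^{\ell+1}$ converges to
\[
\bar v_\ast(P)=2\bar Q(P)+2\nu_\ast(h)A_0(P).
\]
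\end{proposition}

\begin{proof}
Let $\rho_u^T$ be defined by \eqref{eq:rho} with $g$ replaced by $g_T(\xi)=\sqrt{h(\xi)}\,\rme^{\rmi T\xi^3}$, so that
\[
\rho^T_u(k)=\frac{2^{u/2}}{2\pi}\int\sqrt{h(\xi)h(2^u\xi)}\ \rme^{\rmi\{T(8^u-1)\xi^3+k\xi\}}\rmd\xi .
\]
Then $\rho_0^T=\gamma$. The integrand vanishes outside a set whose translates by $2\pi\Z$ are disjoint, so Parseval's identity gives $\sum_k\rho^T_u(k)^2=t(u)$ for all $T$. By van der Corput's lemma \cite[Chapter VIII, Proposition 2]{St}, $|\int_I\rme^{\rmi(\tau\xi^3+k\xi)}\rmd\xi|\le C\tau^{-1/3}$ for $\tau>0$, uniformly in $k$ and in the bounded interval $I$. Step functions being dense in $L^1$, we deduce that $\sup_k|\rho_u^T(k)|\to0$ as $T\to\infty$ when $u\ge1$. Hence $\sum_k\rho_u^T(k)^4\to0$ for $u\ge1$.

By Lemma~\ref{lem:approx}, for each integer $T\ge1$ there is a smooth $\psi\in\Psi$ with $\|\rho_u-\rho_u^T\|_{\ell^2}\le1/T$ for all $u\le\ell$. Along this sequence, $s_2(u)\to t(u)$ and $s_p(0)\to\sum_k\gamma(k)^p$, while $s_p(u)\le s_4(u)\to0$ for $p\ge4$ and $u\ge1$. Since $s_p(u)\le s_2(u)$ stays bounded and $\sum_p\omega_{\ast,p}<\infty$, we may pass to the limit in \eqref{eq:v} and \eqref{eq:A}.
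\end{proof}

We shall twice use profiles of the following form. Let $F$ be a bounded symmetric set whose dilates $2^{-j}F$ are disjoint up to null sets, and let $\mu=|F|/(2\pi)>0$. Let $m(z)=\sum_jm_jz^j$ be analytic for $|z|<2$, with $m_j\ge0$ and $m(1)=1$. Put
\begin{equation}\label{eq:lac}
h(\xi)=\mu^{-1}\sum_{j\ge0}m_j2^j\one_F(2^j\xi).
\end{equation}
This is a profile provided that the union of the sets $2^{-j}F$ with $m_j>0$ has disjoint translates by $2\pi\Z$. For $G(z)=\sum_jG_jz^j$, write $\|G\|^2=\sum_j2^j|G_j|^2$, which is the mean of $|G|^2$ on the circle $|z|=\sqrt2$. The function $\sum_jw_j2^jh(2^j\xi)$ is given by \eqref{eq:lac} with $Pm$ in place of $m$. Therefore
\begin{equation}\label{eq:lacQ}
\bar Q(P)=\mu^{-1}\|Pm\|^2,\qquad A_0(P)=\|P\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:var}]
1) \emph{Lower bound.} Put $\delta=2-2^{1-\ell}$. By \eqref{eq:omega} and \eqref{eq:v}, it suffices to prove that, for every $\bw\in\mathcal W_\ell$ and every even $p\ge2$,
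\begin{equation}\label{eq:floor}
Q_p(P)\ge b^2/(2\delta).
\end{equation}
Write $P=(z-1)B$, where $\deg B\le\ell-1$ and $B(1)=b$. The self-adjoint operator $S_N[B]$ has trace $Nb$, and its rank is at most $\sum_{j<\ell}2^{-j}N=\delta N$. Let $\lambda_1^N\ge\lambda_2^N\ge\cdots$ be its positive eigenvalues, followed by zeros, and set $\Lambda_N(x)=\lambda^N_{\lceil Nx\rceil}$ for $x>0$. Then $\Lambda_N$ vanishes for $x>\delta$ and $\int\Lambda_N\ge b$. By Proposition~\ref{pr:op}(b), $\int\Lambda_N^2$ is bounded in $N$.

We have $S_{2N}[P]=S_{2N}[zB]-S_{2N}[B]$. By Proposition~\ref{pr:op}(c), the positive eigenvalues of $S_{2N}[zB]$ are the positive numbers among the $2\lambda_i^N$. The Hoffman--Wielandt inequality \cite{HW} states that, for two Hermitian matrices, $\|S-S'\|_2$ is at least the Euclidean distance between their ordered lists of eigenvalues. Taking positive parts can only decrease this distance. Hence
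\begin{equation}\label{eq:hw}
\frac1{2N}\|S_{2N}[P]\|_2^2\ge\frac1{2N}\sum_{i\ge1}(2\lambda_i^N-\lambda_i^{2N})^2=\int_0^\delta\{2\Lambda_N(2x)-\Lambda_{2N}(x)\}^2\rmd x .
\end{equation}

Define $\chi$ on $(0,\delta]$ by $\chi(x)=j-1$ for $2^{-j-1}\delta<x\le2^{-j}\delta$, $j\ge0$. Then
\[
\chi(x/2)=\chi(x)+1,\qquad\int_0^\delta\chi^2=\delta\sum_{j\ge0}(j-1)^22^{-j-1}=2\delta .
\]
The sequence $I_N=\int_0^\delta\Lambda_N\chi$ is bounded, and
\[
\int_0^\delta\{2\Lambda_N(2x)-\Lambda_{2N}(x)\}\chi(x)\rmd x=\int_0^\delta\Lambda_N+I_N-I_{2N}\ge b+I_N-I_{2N}.
\]
The Cauchy--Schwarz inequality, \eqref{eq:hw} and Proposition~\ref{pr:op}(b) now give
\[
b+\limsup_N\,(I_N-I_{2N})\le\{2\delta\,Q_p(P)\}^{1/2}.
\]
The upper limit is non-negative, since otherwise $I_N$ would tend to infinity. This proves \eqref{eq:floor}.

2) \emph{Upper bound in \eqref{eq:var}.} Let $h$ be the indicator of $\{\pi\le|\xi|\le2\pi\}$. Then $\gamma(k)=0$ for $k\ne0$, $t(0)=1$ and $t(u)=0$ for $u\ge1$. Thus $\bar v_\ast=2A_0/\eff_\ast$. Since $A_0(\wAV)=b^2/\kappa_\ell$, Proposition~\ref{pr:profile} gives the bound.

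3) \emph{Proof of \eqref{eq:varcl}.} Let $L=\lceil\ell/2\rceil$, and let $F$ be the set given by Lemma~\ref{lem:set}, for which $\mu=1-2^{-L}$. Take
\[
m(z)=\Big(\frac{2^L-1}{2^L-z^L}\Big)^2,\qquad P(z)=\frac{b\,(z-1)}{(2-z)^2\,m(z)}.
\]
The coefficient $m_j$ is non-negative, and vanishes unless $L$ divides $j$. So \eqref{eq:lac} is a profile. Since $2-z$ divides $2^L-z^L$, $P$ is a polynomial of degree $2L-1\le\ell$, with $P(1)=0$ and $P'(1)=b$. On the circle $|z|=\sqrt2$ we have $|2-z|^2=2|z-1|^2$. Hence
\[
\|Pm\|^2=\frac{b^2}2\,\|(2-z)^{-1}\|^2=\frac{b^2}2\sum_{j\ge0}2^j4^{-j-1}=\frac{b^2}4 .
\]
By \eqref{eq:lacQ}, $\bar v_\CL(P)=b^2/(2\mu)=v_0/(1-2^{-L})$, and Proposition~\ref{pr:profile} completes the proof.
\end{proof}

In the remaining proofs $\ast$ is $\MAD$ or $\CR$. We shall use the following consequence of \eqref{eq:omega} and \eqref{eq:v}: for $\theta>0$,
\begin{equation}\label{eq:theta}
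Q_2(\bw)\ge\theta\,Q_p(\bw)\ \text{ for all even }p\ge4\quad\Longrightarrow\quad\ARE_\ast(\psi,\bw)\ge\frac{\theta}{\theta+\nu_\ast}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pr:explicit}]
(a) Fix $\psi\in\Psi$, and define $x,y\ge0$ by
\[
x^2=s_2(0)-1,\qquad y^2=s_2(0)+2\sum_{u\ge1}a_u^+s_2(u).
\]
Note that $y^2-x^2\ge1$. For $p\ge4$, Lemma~\ref{lem:56} gives $s_p(0)\le s_4(0)\le s_2(0)-x^2/6$. By \eqref{eq:A},
\begin{equation}\label{eq:Qp}
Q_p(\bw)/A_0(\bw)\le y^2-x^2/6 .
\end{equation}

To bound $Q_2(\bw)$ from below, put $B(z)=\sum_{u\ge1}a_u^-z^u$. We have $Q_2(B)\le\epsilon_2^2y^2$. For the first choice of $\epsilon_2$, this follows from the triangle inequality and from $Q_2(z^u)=2^us_2(0)$. For the second, it follows from \eqref{eq:A} and \eqref{eq:eps2}.

Consider the operators of Proposition~\ref{pr:op} with $p=2$. The non-zero eigenvalues of $S=S_N[1]$ are those of the Gram matrix $G_N=(\rho_0(k-k'))_{0\le k,k'<N}$. Therefore $\|(S-I)_+\|_2^2\le\|G_N-I\|_2^2\le Nx^2$. Since $S\le I+(S-I)_+$ and $S_N[B]\ge0$,
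\[
\tr(S\,S_N[B])\le NB(1)+\sqrt N\,x\,\|S_N[B]\|_2 .
\]
Dividing by $N$ and letting $N\to\infty$ yields $\sum_{u\ge1}a_u^-s_2(u)\le\epsilon_1/2+\epsilon_2xy$. Hence
\[
Q_2(\bw)/A_0(\bw)\ge y^2-\epsilon_1-2\epsilon_2xy\ge(1-\epsilon_1)y^2+\epsilon_1x^2-2\epsilon_2xy .
\]
Together with \eqref{eq:Qp}, this gives
\[
\frac{Q_2(\bw)-\theta Q_p(\bw)}{A_0(\bw)}\ge(1-\epsilon_1-\theta)y^2+(\epsilon_1+\theta/6)x^2-2\epsilon_2xy .
\]
The right-hand side is non-negative under the assumptions on $\theta$, and \eqref{eq:theta} applies.

(b) Put $a=|a_u|$. By the Cauchy--Schwarz inequality, $a\le2^{-u/2}$. Let
\[
I=2^{-u}[\pi,4\pi/3],\qquad J=[\pi,2\pi]\setminus(2\pi-I).
\]
Up to null sets, $J$ contains $2^uI$, and the four sets $\pm I$, $\pm J$ form a partition of $\R$ modulo $2\pi$. With $\varepsilon=|I|/\pi=2^{-u}/3$, $\tau=1+2^ua$ and $\sigma=(1+a/3)^{-1}$, the function
\[
h(\xi)=\sigma\{\one_J(|\xi|)+\tau\one_I(|\xi|)\}
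\]
is a profile, because $\sigma(1-\varepsilon+\tau\varepsilon)=1$. We find
\[
t(0)=1+\sigma^2\varepsilon(1-\varepsilon)(\tau-1)^2\le1+\sigma^22^ua^2/3,\qquad t(u)=\sigma^2(1+2^ua)/3 .
\]
All the other $t(u')$ vanish, since $J$ and $2^uI$ both lie in $[\pi,2\pi]$. As $\sigma^2\ge3/5$,
\[
\bar Q(\bw)/A_0(\bw)=t(0)-2a\,t(u)\le1-\sigma^2(2a+2^ua^2)/3\le\theta_u .
\]
Along the sequence of Proposition~\ref{pr:profile}, the efficiency tends to $\bar Q/\{\bar Q+\nu_\ast(h)A_0\}$, which is at most $\theta_u/(\theta_u+\nu_\ast)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:av}]
For $0<\theta\le1$, the difference
\[
\eff_\ast-\frac\theta{\theta+\nu_\ast}=\frac{\nu_\ast(1-\theta)}{(1+\nu_\ast)(\theta+\nu_\ast)}
\]
lies between $c(1-\theta)$ and $1-\theta$. Take $\epsilon_2=\sum_u2^{u/2}a_u^-$. If $\theta=1-\epsilon_1-12\epsilon_2^2$ is at least $1/2$, it satisfies the assumptions of Proposition~\ref{pr:explicit}(a). Otherwise $2(\epsilon_1+12\epsilon_2^2)>1$. In both cases, and for every $u$ with $a_u<0$,
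\begin{equation}\label{eq:two}
c\,(|a_u|+2^ua_u^2)\le\eff_\ast-\wARE_\ast(\bw)\le2(\epsilon_1+12\epsilon_2^2).
\end{equation}

1) \emph{Proof of \eqref{eq:best}.} For every $\bw\in\mathcal W_\ell$,
\[
0=P(1)P(2)=A_0(\bw)+\sum_{u=1}^\ell(1+2^u)A_u(\bw).
\]
Since $\sum_{u=1}^\ell(1+2^u)\le3\cdot2^\ell$, some $a_u$ is at most $-2^{-\ell}/3$, and \eqref{eq:two} gives the first inequality. For the second, take $P=b(z^\ell-1)/\ell$. The only non-zero $a_u$ with $u\ge1$ is $a_\ell=-1/(1+2^\ell)$. Thus $\epsilon_1\le2^{1-\ell}$ and $\epsilon_2^2\le2^{-\ell}$.

2) \emph{Proof of \eqref{eq:av}.} Write $\eta=\eta_\ell$ and $i=\ell-u$. Using $\sum_{j\le\ell}(j-\eta)2^{-j}=0$, we obtain for $\wAV$ and $1\le u\le\ell$
\begin{align*}
\kappa_\ell2^ua_u&=\sum_{j=0}^i(j-\eta)(j+u-\eta)2^{-j}\\
&=\sum_{j=0}^i(j-\eta)^22^{-j}-u\sum_{j=i+1}^\ell(j-\eta)2^{-j}\ \ge\ \frac19-\ell\,(i+2)2^{-i}.
\end{align*}
Hence $a_u^-\le3\ell(i+2)2^{-\ell}$, and $a_u^-=0$ unless $2^i\le9\ell(\ell+1)$. It follows that
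\[
\epsilon_1\le C\ell\log^2(\ell+1)\,2^{-\ell}\le C'\ell^22^{-\ell},\qquad
\epsilon_2\le3\ell\,2^{-\ell/2}\sum_{i\ge0}(i+2)2^{-i/2}\le C\ell\,2^{-\ell/2}.
\]
On the other hand, $1/3\le\eta\le\ell/2$ and $\kappa_\ell\le4$, so that
\[
a_\ell=-\eta(\ell-\eta)2^{-\ell}/\kappa_\ell\le-\ell\,2^{-\ell}/24 .
\]
Both inequalities in \eqref{eq:av} now follow from \eqref{eq:two} with $u=\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:opt}]
If $\bw$ minimizes $v_\CL(\psi,\cdot)$, then $\ARE_\ast(\psi,\bw)\le\ARE^{\mathrm{opt}}_{\ast,\ell}(\psi)$. This is the middle inequality.

1) \emph{First inequality.} Fix $\psi\in\Psi$ and $\bw\in\mathcal W_\ell$, and use the operators of Proposition~\ref{pr:op} with $p=2$. Let $t\in[2,4]$, to be chosen later, and put $q=t/(t-1)$ and $r=2^{1/t}$. For a complex polynomial $G$, define
\[
\mathcal N(G)=\limsup_NN^{-1/q}\|S_N[G]\|_q .
\]
H\"older's inequality gives $\|S\|_q\le\|S\|_1^{1-2/t}\|S\|_2^{2/t}$. By parts (a) and (b) of Proposition~\ref{pr:op}, $\mathcal N$ is thus a finite seminorm, and
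\begin{equation}\label{eq:holder}
\mathcal N(P)^t\le|P|_1^{t-2}\,Q_2(P).
\end{equation}
By part (c), $\mathcal N(zG)=2^{1-1/q}\mathcal N(G)=r\,\mathcal N(G)$. The triangle inequality then gives
\[
\mathcal N((z-\zeta)G)\ge\big|r-|\zeta|\big|\,\mathcal N(G),\qquad\zeta\in\mathbb C .
\]
Factor $P=w_D\prod_{i=1}^D(z-\zeta_i)$, where $D=\deg P\le\ell$. Since $|P|_1\le|w_D|\prod_i(1+|\zeta_i|)$, we obtain
\begin{equation}\label{eq:roots}
\mathcal N(P)\ge|P|_1\,\mathcal N(1)\prod_{i=1}^D\frac{\big|r-|\zeta_i|\big|}{1+|\zeta_i|}.
\end{equation}
The average of $\log\{|r-y|/(1+y)\}$ over $r\in[2^{1/4},2^{1/2}]$ is a continuous function of $y\ge0$ which tends to $0$ at infinity. It is therefore at least $-C_1$, for a numerical constant $C_1>0$. Consequently we can choose $t\in[2,4]$ such that the product in \eqref{eq:roots} is at least $\rme^{-C_1\ell}$.

By Lemma~\ref{lem:hy}, $\mathcal N(1)^t\ge\sum_k|\rho_0(k)|^t\ge s_4(0)$. Combining this with \eqref{eq:holder} and \eqref{eq:roots} yields
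\[
Q_2(P)\ge\rme^{-4C_1\ell}\,|P|_1^2\,s_4(0).
\]
For $p\ge4$, the triangle inequality for $Q_p^{1/2}$ gives
\[
Q_p(P)\le\Big(\sum_j2^{j/2}|w_j|\Big)^2s_p(0)\le2^\ell\,|P|_1^2\,s_4(0).
\]
We conclude by \eqref{eq:theta} with $\theta=2^{-\ell}\rme^{-4C_1\ell}$.

2) \emph{Last inequality.} Use the profile \eqref{eq:lac} with $F=\{\pi/2<|\xi|\le\pi\}$ and $m(z)=(2-z)^{-(\ell-1)}$. It is supported in $[-\pi,\pi]$, and $\mu=1/2$. The polynomial $P_0=b(z-1)(2-z)^{\ell-1}$ belongs to $\mathcal W_\ell$, and \eqref{eq:lacQ} gives
\[
\bar v_\CL(P_0)=4b^2\|z-1\|^2=12\,b^2 .
\]

Now let $P=(z-1)B$ be any element of $\mathcal W_\ell$, so that $B(1)=b$. The harmonic measure $\mathfrak m$ of the disc $|z|<\sqrt2$ at the point $1$ has density $|z-1|^{-2}$ with respect to the normalized arc length. By \eqref{eq:lacQ},
\[
\bar v_\ast(P)\ge4\|Pm\|^2+2\nu_\ast\|P\|^2\ge c\int|B|^2\,|z-1|^4\max(1,|m|^2)\rmd\mathfrak m .
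\]
We have $|z-1|\ge\sqrt2-1$ on the circle, and $\int\log|B|\rmd\mathfrak m\ge\log b$ by subharmonicity. Jensen's inequality thus gives
\[
\bar v_\ast(P)\ge c'\,b^2\,\rme^{2c_0(\ell-1)},\qquad c_0=\int\log^+\frac1{|2-z|}\rmd\mathfrak m(z).
\]
The constant $c_0$ is positive, because $|2-z|<1$ on an arc around $z=\sqrt2$.

The form $\bar v_\ast$ is positive definite on $\R^{\ell+1}$. By Proposition~\ref{pr:profile}, there is therefore a $\psi\in\Psi$ such that $v_\ast(\psi,\cdot)\ge\bar v_\ast/2$ and $v_\CL(\psi,P_0)\le13\,b^2$. For this wavelet, $\ARE^{\mathrm{opt}}_{\ast,\ell}(\psi)\le C\rme^{-2c_0\ell}$.
\end{proof}

\section{Technical Lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:c2}
The three influence functions are even and centered, and $\E[\IF_\ast(Z)H_2(Z)]=1$. Consequently \eqref{eq:omega} holds.
\end{lemma}

\begin{proof}
They are even by inspection, and centered by the choice of $q_1$ and $q_2$. The identity is clear for $\CL$. For $\MAD$, it follows from $\int_{-q_1}^{q_1}H_2\varphi=-2q_1\varphi(q_1)$. For $\CR$, put $G(x)=\Phi(x+q_2)-\Phi(x-q_2)$. Two integrations by parts give
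\[
\E[G(Z)H_2(Z)]=\E[G''(Z)]=2\varphi_2'(q_2)=-q_2\varphi_2(q_2).
\]
Finally, $\sum_p\omega_{\ast,p}=2\,\E[\IF_\ast(Z)^2]$ by Parseval's identity.
\end{proof}

The next lemma is a stability statement for the inequality $s_4(0)\le s_2(0)$. It is in the spirit of Fournier's theorem \cite{Fo} that the constant in Young's inequality can be improved on groups without compact open subgroups.

\begin{lemma}\label{lem:56}
For every $\psi\in\Psi$, $s_4(0)-1\le\frac56\{s_2(0)-1\}$.
\end{lemma}

\begin{proof}
The angle between the real lines spanned by $g_{0,k}$ and $g_{0,k'}$ is $\vartheta(k-k')$, where $\vartheta(k)=\arccos|\rho_0(k)|$. Angles between lines satisfy the triangle inequality, so $\vartheta(k+k')\le\vartheta(k)+\vartheta(k')$. For $0<y<1$, the set $K_y=\{k:\rho_0(k)^2>y\}$ is finite and contains $0$. Put $n(y)=\#K_y-1$. If $y>1/2$, the formula $\cos2\vartheta=2\cos^2\vartheta-1$ shows that
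\[
K_y+K_y\subset K_{(2y-1)^2}.
\]
Every finite non-empty $K\subset\Z$ satisfies $\#(K+K)\ge2\,\#K-1$. Hence $n((2y-1)^2)\ge2n(y)$, and
\[
\sum_{k\ne0}\rho_0(k)^2=\int_0^1n(y)\rmd y=\int_{1/2}^1n((2y-1)^2)\,4(2y-1)\rmd y\ge2\sum_{k\ne0}\big(2\rho_0(k)^2-1\big)_+^2 .
\]
It remains to sum the inequality $y^2\le\frac23y+\frac13(2y-1)_+^2$ over the values $y=\rho_0(k)^2$, $k\ne0$. This inequality is obvious for $0\le y\le1/2$, and reduces to $(y-1)^2\ge0$ for $y>1/2$.
\end{proof}

\begin{lemma}\label{lem:hy}
Let $p=2$, $2\le t<\infty$ and $q=t/(t-1)$. Then
\[
\Big(\sum_k|\rho_0(k)|^t\Big)^{1/t}\le\liminf_NN^{-1/q}\|S_N[1]\|_q .
\]
\end{lemma}

\begin{proof}
We have $\|S_N[1]\|_q^q=\tr G_N^q$, where $G_N=(\rho_0(k-k'))_{0\le k,k'<N}$. With the unit vector $e_\lambda=N^{-1/2}(\rme^{\rmi k\lambda})_{0\le k<N}$, put
\[
F_N(\lambda)=\langle G_Ne_\lambda,e_\lambda\rangle=\sum_{|k|<N}(1-|k|/N)\rho_0(k)\rme^{-\rmi k\lambda}\ge0 .
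\]
By Jensen's inequality, $F_N(\lambda)^q\le\langle G_N^qe_\lambda,e_\lambda\rangle$. Integrating gives $(2\pi)^{-1}\int_{-\pi}^\pi F_N^q\le N^{-1}\tr G_N^q$. The Hausdorff--Young inequality then bounds the $\ell^t$ norm of the Fourier coefficients of $F_N$ by $N^{-1/q}\|S_N[1]\|_q$. Let $N\to\infty$ and use Fatou's lemma.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $\tilde g\in L^4(\R)$ have bounded support, with $\tilde g(-\xi)=\overline{\tilde g(\xi)}$ and $\int|\tilde g|^2=2\pi$. Let $\tilde\rho_u$ be defined from $\tilde g$ by \eqref{eq:rho}. There is a sequence of infinitely differentiable wavelets in $\Psi$ along which $\rho_u\to\tilde\rho_u$ in $\ell^2(\Z)$ for every $u\ge0$.
\end{lemma}

\begin{proof}
Let $\|g\|_\star^4=\int|g(\xi)|^4(1+\xi^2)\rmd\xi$. Up to a constant, this norm dominates the $L^2$ norm. For $G(\xi)=g_1(2^u\xi)\overline{g_2(\xi)}$, Parseval's identity and two applications of the Cauchy--Schwarz inequality give
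\begin{multline*}
\sum_k\Big|\int G(\xi)\rme^{\rmi k\xi}\rmd\xi\Big|^2=2\pi\int_{-\pi}^\pi\Big|\sum_lG(\xi+2\pi l)\Big|^2\rmd\xi\\
\le C\int|G(\xi)|^2(1+\xi^2)\rmd\xi\le C\|g_1\|_\star^2\|g_2\|_\star^2 .
\end{multline*}
So $g\mapsto\rho_u$ is continuous from $\|\cdot\|_\star$ to $\ell^2$. It therefore suffices to approximate $\tilde g$, in the norm $\|\cdot\|_\star$, by functions $|\xi|^{-d}\hat\psi(\xi)$ with $\psi\in C_c^\infty(\R)$ real and satisfying (W3). Indeed, such a $\psi$ satisfies (W2), and multiplying it by a positive constant to obtain (W1) does not change $g$.

By density we may assume that $\tilde g\in C_c^\infty(\R\setminus\{0\})$. Then $(\rmi\xi)^{-M}|\xi|^d\tilde g(\xi)$ is the Fourier transform of a real Schwartz function $\Theta$. Choose real $\Theta_i\in C_c^\infty(\R)$ converging to $\Theta$ in the Schwartz space, and let $\psi_i$ be the $M$th derivative of $\Theta_i$. It satisfies (W3), and
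\[
\big||\xi|^{-d}\hat\psi_i(\xi)-\tilde g(\xi)\big|=|\xi|^{M-d}\,|\hat\Theta_i(\xi)-\hat\Theta(\xi)| .
\]
Since $M\ge d$, the right-hand side tends to $0$ in the norm $\|\cdot\|_\star$.
\end{proof}

The last lemma is a variant of the constructions of wavelet sets by translation and dilation congruences \cite{DL}.

\begin{lemma}\label{lem:set}
For every integer $L\ge1$ there is a bounded symmetric set $F$, of measure $2\pi(1-2^{-L})$, with the following two properties up to null sets. The dilates $2^{-j}F$, $j\ge0$, are disjoint, and the set $\bigcup_{i\ge0}2^{-Li}F$ has disjoint translates by $2\pi\Z$.
\end{lemma}

\begin{proof}
For $L=1$, take $F=\{\pi/2<|\xi|\le\pi\}$. For $L\ge2$, consider the measurable subsets of $[\pi,2\pi]$ modulo null sets, with the complete metric $|Y\triangle Y'|$. The map
\[
Y\mapsto2\pi-\Big([0,\pi]\setminus\bigcup_{i\ge1}2^{-Li}Y\Big)
\]
is a contraction of this space, with ratio at most $(2^L-1)^{-1}$. Its fixed point satisfies $|Y|=\pi-|Y|/(2^L-1)$, that is, $|Y|=\pi(1-2^{-L})$. Put $F=Y\cup(-Y)$. Its dyadic dilates are disjoint because $Y\subset[\pi,2\pi]$. The sets $2\pi-Y$ and $2^{-Li}Y$, $i\ge1$, form a partition of $[0,\pi]$, and their reflections form a partition of $[-\pi,0]$. Hence $\bigcup_{i\ge0}2^{-Li}F$ is congruent to $[-\pi,\pi]$ modulo $2\pi$.
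\end{proof}

\end{document}
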